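\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal E_n}
\newcommand{\cG}{\mathcal G_n}

\begin{document}

\title{Second-order accuracy and exact range of validity of the EM-test in a heteroscedastic contaminated normal mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contaminated normal mixtures are used to decide whether a large collection of $z$-scores contains any signal. Niu, Li and Fu proposed an EM-test for this purpose. They showed that its null limit is a shifted mixture of chi-squared laws when the number of iterations $K$ is fixed and the variance penalty has strength $a_n=o(n^{1/6})$. We refine their limit theorem to an asymptotic expansion with explicit terms of orders $n^{-1/4}$, $n^{-1/2}\log n$ and $a_nn^{-1/2}$. Under their condition, the type I error differs from the nominal level by the exact order $n^{-1/4}$. The difference drops to $O(n^{-1/2})$ precisely when $a_n$ is within a constant of an explicit combination of $n^{1/4}$ and $\log n$. We also show that their limiting distribution holds if and only if $a_n=o(n^{1/2})$ and $K=o(n)$. For longer runs the shift moves according to an ordinary differential equation.
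\end{abstract}

\noindent\textbf{Keywords:} Asymptotic expansion; contaminated normal model; EM-test; rate of convergence; singular information; tuning parameter.

\section{Introduction}

A microarray experiment is often summarized by thousands of $z$-scores, one per gene. Most of them come from genes with no effect, and their spread frequently has to be estimated from the data \cite{efron}. A first question is whether any score comes from a different population. Dai and Charnigo \cite{dai} treated this as a homogeneity problem in a contaminated normal model with a common variance. Niu, Li and Fu \cite{nlf} allowed two variances and considered
\begin{equation}\label{model}
(1-\alpha)f(x;0,\sigma_1)+\alpha f(x;\mu,\sigma_2),
\end{equation}
where $f(x;\mu,\sigma)$ is the $N(\mu,\sigma^2)$ density. The null hypothesis is that the data follow $N(0,\sigma_0^2)$ for some $\sigma_0$.

Their procedure is an EM-test in the sense of \cite{lcm,cl09}. It uses a penalty $p(\alpha)$ on the proportion, a penalty of strength $a_n$ on the variances, starting proportions $\alpha_1,\dots,\alpha_J$, and $K$ iterations. Theorem 2.1 of \cite{nlf} states that, under the null hypothesis,
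\begin{equation}\label{old}
EM_n^{(K)}\ \longrightarrow\ \tfrac12\chi_1^2+\tfrac12\chi_2^2+2\max_jp(\alpha_j)
\end{equation}
in distribution, where the first two terms denote an equal mixture of the two laws. There $K$ is fixed, and the recommended penalty must have $a_n=o(n^{1/6})$. The theorem gives no error bound, and its limit does not involve $a_n$. The value of $a_n$ is therefore fitted to simulated rejection rates, following Chen and Li \cite{cl11}.

Related EM-tests have been developed for location-scale mixtures \cite{cll}, multivariate normal mixtures \cite{ks} and censored duration models \cite{kmst}. The results there are also first-order limits with $K$ fixed. In \cite{cll}, a variance penalty of order $o(n^{1/2})$ appears as a sufficient condition. First-order theory for likelihood ratios with singular information is given in \cite{rcbr,ehba}. In particular, Rotnitzky et al.\ \cite{rcbr} showed that the sign of an estimator can be decided by a higher-order term of the likelihood. The same mechanism produces our leading error term. Slow movement of the EM algorithm in overfitted mixtures has been studied, for estimation, by Dwivedi et al.\ \cite{dw}. We know of no earlier rate of convergence or distributional expansion for an EM-test.

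This paper strengthens \eqref{old} in three ways, for a class of smooth penalties that contains those recommended in \cite{nlf}. First, we expand the null distribution with explicit coefficients and find the exact rate in \eqref{old}. Second, we determine the sequences $a_n$ that reduce the error in the level from order $n^{-1/4}$ to $O(n^{-1/2})$. All of them lie outside the range allowed in \cite{nlf}. Third, we give a necessary and sufficient condition on the growth of $a_n$ and $K$ for \eqref{old}.

Section \ref{sec:main} recalls the test and states the results. Section \ref{sec:num} compares the expansion with the simulations published in \cite{nlf}. The Appendix contains the proofs.

\section{Main Results}\label{sec:main}

\subsection{EM-test}

We use the procedure of \cite{nlf} without change. For a sample $X_1,\dots,X_n$, put $\hat\sigma_0^2=n^{-1}\sum X_i^2$ and
\[
pl_n(\alpha,\mu,\sigma_1,\sigma_2)=\sum_{i=1}^n\log\{(1-\alpha)f(X_i;0,\sigma_1)+\alpha f(X_i;\mu,\sigma_2)\}+p(\alpha)+p_n(\sigma_1)+p_n(\sigma_2).
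\]
Fix $0<\alpha_1<\dots<\alpha_J<1$ and carry out the following steps for each $j$.

Step 1. Hold $\alpha$ at $\alpha_j$ and maximize $pl_n$ over $(\mu,\sigma_1,\sigma_2)$. This gives the first iterate.

Step 2. Given the current iterate $(\alpha,\mu,\sigma_1,\sigma_2)$, compute
\[
w_i=\frac{\alpha f(X_i;\mu,\sigma_2)}{(1-\alpha)f(X_i;0,\sigma_1)+\alpha f(X_i;\mu,\sigma_2)} .
\]
The next iterate consists of $\mu^+=\sum w_iX_i/\sum w_i$ and
\begin{align*}
\alpha^+&=\arg\max_a\Big\{\sum(1-w_i)\log(1-a)+\sum w_i\log a+p(a)\Big\},\\
\sigma_1^+&=\arg\max_\sigma\Big\{\sum(1-w_i)\log f(X_i;0,\sigma)+p_n(\sigma)\Big\},\\
\sigma_2^+&=\arg\max_\sigma\Big\{\sum w_i\log f(X_i;\mu,\sigma)+p_n(\sigma)\Big\}.
\end{align*}

Step 3. After $K-1$ updates, let $M_n^{(K)}(\alpha_j)$ be twice the excess of the current value of $pl_n$ over $pl_n(1,0,\hat\sigma_0,\hat\sigma_0)$.

The statistic is $EM_n^{(K)}=\max_jM_n^{(K)}(\alpha_j)$. Ties between maximizers may be broken in any measurable way.

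\subsection{Asymptotic properties}

We impose the following conditions on the penalties.
\begin{enumerate}
\item[C1] The function $p$ is twice continuously differentiable on $(0,1]$, with $p'>0$ on $(0,1)$, $p(1)=0$ and $p(0+)=-\infty$.
\item[C2] Up to an additive constant, $p_n(\sigma)=-a_nq(\sigma^2/\hat\sigma_0^2-1)$. The function $q$ is three times continuously differentiable on $(-1,\infty)$, decreasing on $(-1,0]$ and increasing on $[0,\infty)$, with $q(0)=0$ and $q''(0)=1$. For some $c_0>0$, $q(u)\ge(1+u)^{-c_0}$ when $u$ is near $-1$.
\item[C3] The sequence $a_n$ is nonrandom and $a_n\ge1/n$.
\end{enumerate}
These conditions ask for more structure than those of \cite{nlf}, but they put no upper bound on $a_n$. Conditions C1 and C2 hold for the penalties recommended there:
\begin{equation}\label{rec}
p(\alpha)=\log\alpha,\qquad q(u)=(1+u)^{-1}+\log(1+u)-1 .
\end{equation}

Let $A_j(t)$ solve
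\[
A_j'=V(A_j),\qquad A_j(0)=\alpha_j,\qquad V(\alpha)=\alpha(1-\alpha)p'(\alpha).
\]
Each $A_j$ increases to $1$, and $A_1(t)<\dots<A_J(t)<1$ for all $t$. Define the shift
\[
\Delta_{n,K}=2p\big(A_J((K-1)/n)\big).
\]
It equals $2\max_jp(\alpha_j)+O(K/n)$. For \eqref{rec} it is $2\log\{1-(1-\alpha_J)e^{-(K-1)/n}\}$.

With $\beta=1-\alpha$, define four functions of $\alpha$:
\begin{equation}\label{const}
\begin{gathered}
b=\sqrt{\frac23}\,\frac{\alpha^2+\beta^2}{\alpha\beta},\qquad
c_3=6^{1/4}\sqrt{\frac\beta\alpha},\qquad
c_6=\frac{6^{1/4}\sqrt5}{3}\,\frac{\beta-\alpha}{\sqrt{\alpha\beta}},\\
I=\frac1{\sqrt{2\pi}}\int_0^\pi\big\{(c_3^2\cos^2\varphi+c_6^2\sin^2\varphi)\sin\varphi\big\}^{1/2}d\varphi .
\end{gathered}
\end{equation}
Finally, let $\bar F(x)=\frac12P(\chi_1^2>x)+\frac12P(\chi_2^2>x)$ and $\omega_n=n^{-1/4}+a_nn^{-1/2}$.

\begin{theorem}\label{thm1}
Assume C1--C3, $a_n=o(n^{1/2})$ and the null hypothesis. Evaluate \eqref{const} at $\alpha=\alpha_J$, and fix $\tau>0$. Then
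\begin{equation}\label{main}
\begin{split}
P\big(EM_n^{(K)}-\Delta_{n,K}>x\big)=\bar F(x)&+\frac{\sqrt x\,e^{-x/2}}{\pi\sqrt n}\Big\{Ix^{1/4}n^{1/4}+\frac{c_3^2}{16}\log n-b\,a_n\Big\}\\
&+O\big(\omega_n^2+\omega_nK/n\big),
\end{split}
\end{equation}
uniformly for $1\le K\le\tau n$ and for $x$ in compact subsets of $(0,\infty)$.
\end{theorem}

The remainder is $O(n^{-1/2})$ when $a_n=O(n^{1/4})$ and $K=O(n^{3/4})$. The next theorem follows the statistic along the whole run of the algorithm. Put
\[
S_1=\frac1{\sqrt n}\sum_{i=1}^n\frac{X_i}{\sigma_0},\qquad
S_4=\frac1{\sqrt{24n}}\sum_{i=1}^n\Big(\frac{X_i^4}{\sigma_0^4}-6\frac{X_i^2}{\sigma_0^2}+3\Big),\qquad T_n=S_1^2+(S_4^+)^2 .
\]
Under the null hypothesis, $P(T_n>x)\to\bar F(x)$ by the central limit theorem.

\begin{theorem}\label{thm2}
Under the assumptions of Theorem \ref{thm1},
\[
\max_{K\le\tau n}\big|EM_n^{(K)}-\Delta_{n,K}-T_n\big|=O_p(\omega_n).
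\]
If in addition $a_n\to\infty$, then $\sup_{K\ge1}\big|EM_n^{(K)}-\Delta_{n,K}-T_n\big|=o_p(1)$.
\end{theorem}

\begin{theorem}\label{thm3}
Assume C1--C3 and the null hypothesis, and let $K=K_n$ be any sequence of positive integers. Then \eqref{old} holds if and only if $a_n=o(n^{1/2})$ and $K_n=o(n)$.
\end{theorem}

We explain informally where the terms come from. The two fitted variances differ by an amount of order $n^{-1/4}$. To first order, the likelihood depends only on the square of this difference. Its sign enters at the next order, through the third and sixth Hermite polynomials. The maximization always takes the favourable sign, so this contribution does not average out, and it gives the positive $n^{-1/4}$ term. When the sample kurtosis is very close to its null value, the likelihood is nearly flat in the variance difference. Such samples give the logarithmic term. The variance penalty lowers $S_4$ by $ba_n/\sqrt n$, which gives the negative term and the threshold $n^{1/2}$. Lastly, $p$ pushes $\alpha$ upwards by about $V(\alpha)/n$ in each update, which gives the moving shift and the threshold $n$.

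\subsection{Choice of the penalty functions}

Fix a level $\gamma\in(0,1)$ and define $x_\gamma$ by $\bar F(x_\gamma)=\gamma$. Let $\gamma_n$ be the null probability that $EM_n^{(K)}>x_\gamma+\Delta_{n,K}$. With \eqref{const} evaluated at $\alpha_J$, put
\begin{equation}\label{astar}
a_n^*=\frac{Ix_\gamma^{1/4}}{b}\,n^{1/4}+\frac{c_3^2}{16b}\log n .
\end{equation}

\begin{corollary}\label{cor}
Assume C1--C3, $a_n=o(n^{1/2})$ and $K=O(n^{3/4})$.
\begin{enumerate}
\item[(i)] If $a_n=o(n^{1/4})$, then $n^{1/4}(\gamma_n-\gamma)\to\pi^{-1}Ix_\gamma^{3/4}e^{-x_\gamma/2}>0$.
\item[(ii)] $\gamma_n-\gamma=o(n^{-1/4})$ if and only if $a_n/a_n^*\to1$.
\item[(iii)] $\gamma_n-\gamma=O(n^{-1/2})$ if and only if $a_n=a_n^*+O(1)$.
\end{enumerate}
If $K=O(n^{1/2})$, the same statements hold for the critical value $x_\gamma+2\max_jp(\alpha_j)$ of \cite{nlf}.
\end{corollary}

Thus the test rejects too often, by the exact order $n^{-1/4}$, for every sequence with $1/n\le a_n=o(n^{1/6})$. Replacing such a sequence by $a_n^*$ costs no limiting local power. Indeed, by Theorem \ref{thm2} the two tests disagree with null probability tending to zero, and this remains true under contiguous alternatives. Since $a_n^*\to\infty$, Theorem \ref{thm2} also shows that the test with penalty $a_n^*$ and shift $\Delta_{n,K}$ has asymptotic level $\gamma$ under any stopping rule for $K$, even one that depends on the data.

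Two questions remain open. We have not computed the coefficient of $n^{-1/2}$ in \eqref{main}, so the best additive constant in \eqref{astar} is not determined. For bounded $a_n$ and $K/n\to\infty$, we prove that \eqref{old} fails but do not identify a limit.

\section{A Numerical Comparison}\label{sec:num}

This section is only an illustration and uses no new simulations. For the recommended $\alpha_J=0.25$ we have $b\approx2.72$, $c_3^2\approx7.35$, $c_6^2\approx1.81$ and $I\approx1.87$. At the $5\%$ level $x_\gamma\approx5.138$, so
\[
a_n^*\approx1.034\,n^{1/4}+0.169\log n .
\]
The formula fitted in \cite{nlf} is $a_n^{\rm emp}=\exp(1.747-843.681/n)+1.4$. It is bounded, so by Corollary \ref{cor}(i) its excess type I error is asymptotically about $0.156\,n^{-1/4}$.

Table \ref{tab} covers the sample sizes used for that fit. There the two formulas differ by roughly $3$, so the additive constant matters at moderate $n$. The expansion also suggests that the logit of the rejection rate has slope about $-3.17/\sqrt n$ in $a_n$. This is reasonably close to the least-squares slopes of the rows of Table 1 in \cite{nlf}.

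\begin{table}[ht]
\centering
\caption{The expansion and the computer experiment of \cite{nlf} at the $5\%$ level.}\label{tab}
\medskip
\begin{tabular}{rcccc}
\hline
$n$&$a_n^*$&$a_n^{\rm emp}$&slope from \eqref{main}&slope in the experiment\\ \hline
500&5.9&2.5&$-0.14$&$-0.12$\\
1000&7.0&3.9&$-0.10$&$-0.07$\\
1500&7.7&4.7&$-0.08$&$-0.07$\\ \hline
\end{tabular}
\end{table}

\appendix
\section{Proofs}

Conditions C1--C3 are assumed throughout. By scale invariance we take $X_i\sim N(0,1)$, with density $\phi$ and distribution function $\Phi$. All bounds are for large $n$. The constants $c$, $C$ and those implied by $O(\cdot)$ are nonrandom and do not depend on $n$ or $K$.

Lemmas \ref{lem1}--\ref{lem5} approximate the statistic by an explicit function of sample moments, in the spirit of \cite{bg}. This function is not smooth, so Lemma \ref{lem6} computes its distribution directly. Lemma \ref{lem7} gives an upper bound valid for all $K$. The theorems are then deduced.

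Write $\eps=n^{-1/4}$, $\lambda=a_n/\sqrt n$ and $\omega=\eps+\lambda$. Define the Hermite polynomials by $e^{xt-t^2/2}=\sum_kH_k(x)t^k/k!$. The functions $e_k=H_k/\sqrt{k!}$ are orthonormal under $\phi$. Put $Y_i=X_i/\hat\sigma_0$ and
\[
S_k=n^{-1/2}\sum_ie_k(X_i),\quad G_k=n^{-1/2}\sum_ie_k(Y_i),\quad S=(S_1,\dots,S_{10}),\quad W=1+|S| .
\]
Each moment of $W$ is bounded in $n$, and $e^{X_1^2/5}$ has mean below $2$ and finite variance. Hence the event
\[
\cE=\Big\{W\le n^{1/12},\ \ n^{-1}\sum_ie^{X_i^2/5}\le2\Big\}
\]
has probability $1-O(1/n)$. We have $\hat\sigma_0^2-1=\sqrt2\,\eps^2S_2$ and
\[
H_k(x/\sigma)=\sigma^{-k}\sum_{l\le k/2}\frac{k!}{l!\,(k-2l)!}\Big(\frac{1-\sigma^2}2\Big)^lH_{k-2l}(x).
\]
It follows that on $\cE$, for $1\le k\le10$,
\begin{equation}\label{GS}
G_2=0,\quad |G_k-S_k|\le C\eps^2W^2\ \ (k\ne2),\quad |G_k|\le CW,\quad n^{-1}\sum_ie^{3Y_i^2/20}\le2 .
\end{equation}

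We measure parameters on the scale of the $Y_i$. Write $\sigma_1^2=1+u$, $\sigma_2^2=1+v$, $\xi=(\mu,u,v)$ and $\theta=(\alpha,\xi)$. Let $\Gamma(x;\mu,v)=f(x;\mu,\sqrt{1+v})/\phi(x)$ and
\begin{gather*}
h(x;\theta)=\beta\,\Gamma(x;0,u)+\alpha\,\Gamma(x;\mu,v)-1,\\
L(\theta)=\sum_i\log\{1+h(Y_i;\theta)\}-a_n\{q(u)+q(v)\}.
\end{gather*}
Then $L(\alpha,0)=0$. If $\theta^{(k)}$ are the iterates started from $\alpha_j$, then
\[
M_n^{(K)}(\alpha_j)=2L(\theta^{(K)})+2p(\alpha^{(K)}).
\]

The first lemma localizes Step 1. It uses the standard combination of a finite net and the Hellinger affinity; compare \cite{ws}.

\begin{lemma}\label{lem1}
For fixed $\alpha\in(0,1)$ and $r>0$, the probability that $L(\alpha,\xi)\ge0$ for some $|\xi|\ge r$ is $O(1/n)$.
\end{lemma}

\begin{proof}
Suppose that $\cE$ holds and that such a $\xi$ exists. Put $s=1+\min(u,v)$. Since $\sum Y_i^2=n$,
\[
0\le L(\alpha,\xi)\le\tfrac n2\{1+\log(1/s)\}-q(s-1)/n .
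\]
By C2 this forces $s\ge n^{-3/c_0}$. Now return to the scale of the $X_i$. Let $\mathcal M_n$ consist of the densities \eqref{model} with the given $\alpha$ and with
\[
\min(\sigma_1,\sigma_2)\ge n^{-2/c_0},\qquad|(\mu,\sigma_1^2-1,\sigma_2^2-1)|\ge r/2 .
\]
The mixture $\bar f$ corresponding to $\xi$ belongs to $\mathcal M_n$, and
$\prod\bar f(X_i)\ge\prod f(X_i;0,\hat\sigma_0)\ge\prod\phi(X_i)$.

There is $c>0$ such that $\int(\bar f\phi)^{1/2}\le1-2c$ on $\bigcup_n\mathcal M_n$. Otherwise a sequence of these mixtures would converge weakly to $N(0,1)$. Both components would be tight, so the parameters would converge along a subsequence. The first, second and fourth moments of the limit would give $\mu=0$ and $\beta\sigma_1^2+\alpha\sigma_2^2=\beta\sigma_1^4+\alpha\sigma_2^4=1$. Then $\sigma_1=\sigma_2=1$, a contradiction.

On $[-n,n]$, a normal density with $\sigma>n^3$ or $|\mu|>2n^3$ is at most $n^{-3}$. For $\sigma\ge n^{-2/c_0}$ its derivatives in $(\mu,\sigma)$ are at most $n^C$. Hence there are at most $n^C$ members $\bar f_l$ of $\mathcal M_n$ such that each member is bounded on $[-n,n]$ by some $\bar f_l+n^{-2}$. On $\cE$ all $X_i$ lie in $[-n,n]$. Markov's inequality, applied to the square root of the product, gives
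\[
P\Big\{\prod_i\frac{\bar f_l(X_i)+n^{-2}}{\phi(X_i)}\ge1\Big\}\le\Big(1-2c+n^{-1}\!\int\phi^{1/2}\Big)^n\le(1-c)^n .
\]
Sum over $l$ and add $P(\cE^c)$.
\end{proof}

Next consider one update $\theta\mapsto\theta^+$. Put $\bar w=n^{-1}\sum w_i$ and
\[
D(\theta)=n(\bar w-\alpha)=\alpha\beta\,\partial_\alpha L(\theta).
\]
Let $d(a,a')=a\log(a/a')+(1-a)\log\{(1-a)/(1-a')\}$. We use the decomposition of \cite{dlr} and keep its Kullback--Leibler term, as in the proximal view of EM \cite{ch}.

\begin{lemma}\label{lem2}
(i) An update does not decrease $L(\theta)+p(\alpha)$. Moreover,
\begin{equation}\label{step}
\alpha^+-\alpha=\frac{V(\alpha^+)+D(\theta)}n,\qquad L(\theta^+)-L(\theta)\ge\frac{p'(\alpha^+)D(\theta^+)}n .
\end{equation}
(ii) There is $r_0>0$ such that on $\cE$, for all $\alpha\in(0,1)$ and $|\xi|\le r_0$,
\[
|\bar w-\alpha|\le C|\xi|,\qquad|\xi^+|\le C(|\xi|+\eps^2W).
\]
(iii) If, in the setting of (ii), $a_n\le n$, then $L+p$ increases by at least $c|\nabla_\xi L(\theta)|^2/n$.
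\end{lemma}

\begin{proof}
(i) Let
\[
Q(\xi')=\sum_i\{(1-w_i)\log\Gamma(Y_i;0,u')+w_i\log\Gamma(Y_i;\mu',v')\}-a_n\{q(u')+q(v')\}.
\]
Step 2 maximizes $Q$ over $(u',v')$ and then over $\mu'$, so $Q(\xi^+)\ge Q(\xi)$. If $w_i^+$ are the weights at $\theta^+$, then
\begin{equation}\label{dec}
L(\theta^+)-L(\theta)=Q(\xi^+)-Q(\xi)+n\{d(\bar w,\alpha)-d(\bar w,\alpha^+)\}+\sum_id(w_i,w_i^+).
\end{equation}
The point $\alpha^+$ maximizes $p(a)-nd(\bar w,a)$. Hence $L+p$ increases by at least $Q(\xi^+)-Q(\xi)$. This maximum is interior, so
\[
p'(\alpha^+)=n\,\partial_2d(\bar w,\alpha^+)=\frac{n(\alpha^+-\bar w)}{\alpha^+(1-\alpha^+)},
\]
which is the identity in \eqref{step}. Since $d$ is jointly convex, \eqref{dec} is at least
\[
n\{d(\bar w,\bar w^+)-d(\bar w,\alpha^+)\}\ge n\,\partial_2d(\bar w,\alpha^+)\,(\bar w^+-\alpha^+)=p'(\alpha^+)D(\theta^+)/n .
\]

(ii) The ratio $w_i/\alpha$ lies between $1$ and $\Gamma(Y_i;\mu,v)/\Gamma(Y_i;0,u)$. The ratio $(1-w_i)/\beta$ lies between $1$ and the reciprocal of that quotient. The logarithm of the quotient is $O\{|\xi|(1+Y_i^2)\}$. For small $r_0$ we therefore have
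\[
|w_i/\alpha-1|+|(1-w_i)/\beta-1|\le C|\xi|e^{Y_i^2/20}.
\]
Use \eqref{GS}, $n^{-1}\sum Y_i=\eps^2G_1$ and $n^{-1}\sum Y_i^2=1$. They give the bound on $\bar w$. They also show that $\mu^+$ and the unpenalized updates of $u$ and $v$ are $O(|\xi|+\eps^2W)$. Each unpenalized objective is strictly unimodal, and $-q$ has its mode at $0$. So each penalized update lies between $0$ and the unpenalized one.

(iii) We have $\nabla Q(\xi)=\nabla_\xi L(\theta)$. The first two derivatives of $Q$ are $O(n)$ on $|\xi'|\le1/2$, and we may assume $r_0\le1/4$. A gradient step in $(u',v')$ with step size $c/n$ then gains at least $c'\{(\partial_uL)^2+(\partial_vL)^2\}/n$, and the maximization gains no less. The update of the mean gains
\[
\frac{\{\sum w_i(Y_i-\mu)\}^2}{2(1+v^+)\sum w_i}\ge\frac{c\,(\partial_\mu L)^2}n .\qedhere
\]
\end{proof}

We now choose coordinates in which the leading part of the likelihood is free of $\alpha$. With $\kappa=(8/3)^{1/4}$, define $\zeta=(y,z,s)$ by
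\[
\mu=y/\alpha,\qquad u=\sqrt2\,z-\kappa\sqrt{\alpha/\beta}\,s,\qquad v=\sqrt2\,z+\kappa\sqrt{\beta/\alpha}\,s .
\]
Write $\tilde L(\alpha,\zeta)=L(\alpha,\xi)$ and $\rho=(|y|+|z|+s^2)^{1/2}$. For $\alpha$ in a compact subset of $(0,1)$ and $\xi$ near $0$, we have $c\rho^2\le|\xi|\le C\rho$. The next lemma carries the Hermite expansion of \cite{cl09,nlf} one order further.

\begin{lemma}\label{lem3}
Fix $\delta>0$. There is $r_1>0$ such that on $\cE$, for $\alpha\in[\delta,1-\delta]$ and $\rho\le r_1$,
\begin{align}
\tilde L={}&\sqrt n\,(yG_1+s^2G_4+c_3ysG_3+c_6s^3G_6)-\tfrac n2(y^2+z^2+s^4)-a_nbs^2\notag\\
&+O(\sqrt n\,W\rho^4+n\rho^6+a_n\rho^3),\label{exp}\\
|\partial_\alpha\tilde L|\le{}&C(\sqrt n\,W\rho^3+n\rho^6+a_n\rho^2).\label{dexp}
\end{align}
If also $\tilde L\ge p(\alpha_1)$, then $\rho^2\le C_1\eps^2W$ for a constant $C_1$.
\end{lemma}

\begin{proof}
Give $y,z,s$ the weights $2,2,1$. Let $h_j$ be the part of weight $j$ in the Taylor series of $h$ in $\zeta$. This series is obtained from
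\[
\beta e^{ut^2/2}+\alpha e^{\mu t+vt^2/2}-1
\]
by replacing $t^k$ with $H_k(x)$. Now $\beta u+\alpha v=\sqrt2z$ and $\beta u^2+\alpha v^2=2z^2+\kappa^2s^2$. The terms of weight three come from $\alpha\mu vt^3/2$ and $(\beta u^3+\alpha v^3)t^6/48$. They are
\[
\tfrac12\kappa\sqrt{\beta/\alpha}\;ys\,t^3\qquad\text{and}\qquad\frac{\kappa^3(\beta-\alpha)}{48\sqrt{\alpha\beta}}\,s^3t^6 .
\]
Therefore
\[
h_1=0,\qquad h_2=ye_1+ze_2+s^2e_4,\qquad h_3=c_3ys\,e_3+c_6s^3e_6 .
\]
Every $h_j$ has mean zero under $\phi$ and degree at most $2j$ in $x$. The parts of $\ell=\log(1+h)$ of weight at most five are
\[
\ell_2=h_2,\qquad\ell_3=h_3,\qquad\ell_4=h_4-h_2^2/2,\qquad\ell_5=h_5-h_2h_3 .
\]
By orthonormality, their means are $0$, $0$, $-(y^2+z^2+s^4)/2$ and $0$. Expanding in $e_0,\dots,e_{10}$ and using \eqref{GS}, we get
$\sum_i\ell_j(Y_i)=n\int\ell_j\phi+O(\sqrt n\,W\rho^j)$ for $2\le j\le5$.

To bound the remainder, write $\ell=\log(e^{B_1}+e^{B_2})$, where $B_1,B_2$ are quadratic in $x$ with coefficients smooth in $(\alpha,\zeta)$. Each derivative of positive order of $\log(e^{B_1}+e^{B_2})$ in $(B_1,B_2)$ is bounded. So each derivative of $\ell$ of order $k\ge1$ in $(\alpha,\zeta)$ is $O(1+x^{2k})$. By Taylor's theorem in $\zeta$, both $\ell-\sum_{j=2}^5\ell_j$ and its $\alpha$-derivative are $O\{\rho^6(1+x^{14})\}$. By \eqref{GS}, their sums over the $Y_i$ are $O(n\rho^6)$.

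For the penalty, $q(u)+q(v)=bs^2+O(\rho^3)$ and $\partial_\alpha\{q(u)+q(v)\}=O(\rho^2)$. Since $G_2=0$, this proves \eqref{exp}. It also proves \eqref{dexp}, because $\ell_2$ and the four means do not depend on $\alpha$.

Finally, drop the nonnegative penalty and use $y^2+z^2+s^4\ge\rho^4/3$. For small $r_1$ we get $\tilde L\le C\sqrt n\,W\rho^2-n\rho^4/12$, which gives the last claim.
\end{proof}

For $g\in\mathbb R$ and $m\ge0$, define
\[
\Psi(g,m)=\max_{r\in\mathbb R}\,(2gr^2-r^4+2mr),\qquad\Lambda(g,m)=\Psi(g,m)-(g^+)^2 .
\]
We have $\Lambda(g,0)=0$. For $m>0$ the maximizer is the unique positive root $\hat r$ of $r(r^2-g)=m/2$. Hence
\begin{equation}\label{psi}
\sqrt{g^+}\le\hat r\le\sqrt{g^+}+m^{1/3},\quad0\le\Lambda\le2m\hat r,\quad\partial_g\Psi=2\hat r^2,\quad\partial_m\Psi=2\hat r .
\end{equation}
With the constants \eqref{const} evaluated at $\alpha_j$, put
\[
T_j^*(S)=S_1^2+\Psi(g,m),\qquad g=S_4-b\lambda,\qquad m=\eps\,|c_3S_1S_3+c_6gS_6| .
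\]
When $\omega\le1$, \eqref{psi} gives
\begin{equation}\label{TT}
\Lambda(g,m)\le C\eps W^3,\qquad|T_j^*(S)-T_n|\le C\omega W^3 .
\end{equation}

In the next three lemmas we assume $\omega\to0$ and fix $\tau$. Choose $\delta$ so that $A_j(t)\in[3\delta,1-3\delta]$ for all $j$ and all $t\le\tau$. Let $\cG$ be the event that $\cE$ holds, that all $J$ first iterates have $\rho\le r_1$, and that
\[
\omega W^3\le c_* .
\]
Here $c_*\le1$ is a small constant to be chosen. The constants in the bounds on $\cG$ below do not depend on it. Each first iterate has $L\ge0$. So Lemma \ref{lem1} and Markov's inequality give $P(\cG^c)=O(\omega^2)$.

\begin{lemma}\label{lem4}
On $\cG$, the first iterate from $\alpha_j$ satisfies $2L(\theta^{(1)})=T_j^*(S)+O(\eps\omega W^3)$.
\end{lemma}

\begin{proof}
Replace $(y,z,s)$ by $(\eps^2y,\eps^2z,\eps s)$. By Lemma \ref{lem3}, the maximizer lies in
$\mathcal B=\{|y|+|z|+s^2\le C_2W\}$ for any fixed $C_2\ge C_1$. On $\mathcal B$, \eqref{GS} and \eqref{exp} give
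\[
2\tilde L=2yS_1-y^2-z^2+2gs^2-s^4+2\eps(c_3ysS_3+c_6s^3S_6)+O(\eps\omega W^3).
\]
Substitute $y=y'+\eps c_3sS_3$, and then $s=r+\eps c_6S_6/2$. We have $|g|\le CW$ and $\eps W^3\le1$, so all terms of degree two or more in $\eps$ are $O(\eps^2W^3)$. Thus, on $\mathcal B$,
\[
2\tilde L=S_1^2-(y'-S_1)^2-z^2+2gr^2-r^4+2\eps(c_3S_1S_3+c_6gS_6)\,r+O(\eps\omega W^3).
\]
The unrestricted maximum of the explicit part is $T_j^*(S)$. By \eqref{psi}, it is attained at a point with $y'=S_1$, $z=0$ and $|r|\le CW^{1/2}$. This point lies in $\mathcal B$ when $C_2$ is large.
\end{proof}

The next lemma controls the iterations. A large gradient forces a large gain in $L+p$, while the total available gain is small. We use this to bound the accumulated effect of the term $D$ in \eqref{step}.

\begin{lemma}\label{lem5}
If $c_*$ is small enough, then on $\cG$ the iterates from $\alpha_j$ satisfy
\[
\big|\alpha^{(K)}-A_j((K-1)/n)\big|+\big|L(\theta^{(K)})-L(\theta^{(1)})\big|\le C\omega W^3K/n,\qquad1\le K\le\tau n .
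\]
\end{lemma}

\begin{proof}
Call $\theta$ \emph{regular} if $\alpha\in[\delta,1-\delta]$ and $\rho^2\le C_1\eps^2W$. The first iterate is regular. By Lemma \ref{lem2}(i) and $p\le0$, every iterate has $L\ge p(\alpha_1)$.

Suppose that an iterate is regular and has $\alpha\in[2\delta,1-2\delta]$. By Lemma \ref{lem2}(ii), $\bar w-\alpha$ and $\xi^+$ are uniformly $o(1)$. Pinsker's inequality and the definition of $\alpha^+$ give
\[
2n(\alpha^+-\bar w)^2\le nd(\bar w,\alpha^+)\le-p(\bar w)\le C .
\]
So $\alpha^+\in[\delta,1-\delta]$, and the next iterate is regular by Lemma \ref{lem3}.

We argue by induction. Let $K\le\tau n$, and assume that $\alpha^{(k)}\in[2\delta,1-2\delta]$ for $k\le K$. Then $\theta^{(1)},\dots,\theta^{(K+1)}$ are regular. Put
\[
t=K/n,\qquad E=n^{-1}\sum_{k\le K}|D(\theta^{(k)})| .
\]
By \eqref{step}, $|\alpha^{(k)}-\alpha_j|\le C(t+E)$ for $k\le K+1$. By \eqref{dexp}, $|\partial_\alpha\tilde L(\alpha,\zeta^{(k)})|\le C\omega W^3$ for all $\alpha\in[\delta,1-\delta]$. Since the first iterate maximizes $L(\alpha_j,\cdot)$, we obtain, for $k\le K+1$,
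\begin{equation}\label{up}
L(\theta^{(k)})\le\tilde L(\alpha_j,\zeta^{(k)})+C\omega W^3(t+E)\le L(\theta^{(1)})+C\omega W^3(t+E).
\end{equation}
The first $K$ updates therefore increase $L+p$ by at most $C(t+E)$ in total. Lemma \ref{lem2}(iii) gives $\sum_{k\le K}|\nabla_\xi L(\theta^{(k)})|^2\le Cn(t+E)$. By the Cauchy--Schwarz inequality,
\[
n^{-1}\sum_{k\le K}|\nabla_\xi L(\theta^{(k)})|\le C\{t(t+E)\}^{1/2}\le C(t+E).
\]

The chain rule gives $\partial_\alpha\tilde L=\partial_\alpha L+(\partial_\alpha\xi)\cdot\nabla_\xi L$, with $|\partial_\alpha\xi|\le C\rho$. Hence
\[
|D(\theta^{(k)})|\le C\omega W^3+C\eps W^{1/2}|\nabla_\xi L(\theta^{(k)})| .
\]
Summing over $k$ yields $E\le C\omega W^3(t+E)$. For small $c_*$ this implies
\begin{equation}\label{Ebd}
E\le C\omega W^3t .
\end{equation}

Next, $A_j(k/n)-A_j((k-1)/n)=n^{-1}V(A_j(k/n))+O(n^{-2})$, and $V$ is Lipschitz on $[\delta,1-\delta]$. By \eqref{step}, the errors $d_k=|\alpha^{(k)}-A_j((k-1)/n)|$ satisfy $d_1=0$ and
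\[
(1-C/n)\,d_{k+1}\le d_k+|D(\theta^{(k)})|/n+C/n^2 .
\]
Since $K\le\tau n$, it follows that $d_k\le C(E+t/n)\le C\omega W^3t$ for $k\le K+1$. For small $c_*$ this is at most $\delta$. Then $\alpha^{(K+1)}\in[2\delta,1-2\delta]$, which continues the induction.

The upper bound for $L(\theta^{(K)})-L(\theta^{(1)})$ follows from \eqref{up} and \eqref{Ebd}. Summing the inequality in \eqref{step} gives the lower bound $-CE$.
\end{proof}

Put $\vartheta=\omega^2+\omega K/n$. For $K\le\tau n$ we have $\eps^2\le\vartheta\le C\omega$.

\begin{lemma}\label{lem6}
Let $Z$ be standard normal in $\mathbb R^{10}$, and let $R$ be a random variable with $|R|\le C\vartheta(1+|Z|)^3$. Then $P\{T_J^*(Z)+R>x\}$ has the expansion on the right side of \eqref{main}, with the same uniformity.
\end{lemma}

\begin{proof}
In this proof $W$, $g$ and $m$ are computed from $Z$. Put $\eta=b\lambda$ and $t=Z_1^2+(g^+)^2$, so that $T_J^*(Z)=t+\Lambda(g,m)$. Expanding
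\[
P(t\le x)=\int_{-\sqrt x}^{\sqrt x}\phi(y)\,\Phi\big(\sqrt{x-y^2}+\eta\big)\,dy
\]
in $\eta$ gives
\begin{equation}\label{eta}
P(t>x)=\bar F(x)-\eta\sqrt x\,e^{-x/2}/\pi+O(\eta^2).
\end{equation}

\emph{Reduction to an integral over $t=x$.} Let $Z'$ collect the coordinates other than $Z_1$ and $Z_4$. We use coordinates $(t,\nu)$ as follows.
\begin{itemize}
\item On $g>0$, write $(Z_1,g)=\sqrt t\,(\cos\varphi,\sin\varphi)$ and $\nu=(\varphi,Z')$. The Jacobian is $1/2$.
\item On $g<0$, write $Z_1=\pm\sqrt t$ and $\nu=(\pm,g,Z')$. The Jacobian is $1/(2\sqrt t)$.
\end{itemize}
Let $\Pi_\eta(t,\nu)$ be the joint density, and write $\Lambda_t(\nu)$ for $\Lambda(g,m)$. Put $U(\nu)=(1+g^-+|Z'|)^3$, where $g^-=\max(-g,0)$. Then $U\le CW^3$, and $W^3\le CU$ when $t\le2x$. For $t\in[x/2,2x]$ and $0\le\eta\le1$, the density and its first derivatives in $t$ and $\eta$ are bounded by $C\exp[-\{(g^-)^2+|Z'|^2\}/4]$. Every power of $U$ is integrable against this bound.

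We claim that
\begin{equation}\label{lip}
\Lambda_t\le C\eps U,\qquad|\Lambda_t-\Lambda_x|\le C\eps U|t-x|\qquad(x/2\le t\le2x).
\end{equation}
In this range $m\le C\eps U^{2/3}$ and $\hat r\le CU^{1/3}$, so \eqref{psi} gives the first bound. On $g<0$ only $m$ depends on $t$, with Lipschitz constant $C\eps U^{1/3}$, and $\partial_m\Lambda=2\hat r$. On $g>0$ both $g$ and $m$ are proportional to $\sqrt t$, so
\[
0\le t\,\partial_t\Lambda_t=g(\hat r^2-g)+m\hat r=\frac{gm}{2\hat r}+m\hat r\le\tfrac32m\hat r .
\]
This proves \eqref{lip}.

By \eqref{TT}, \eqref{lip} and Markov's inequality, $\Lambda_t$, $\Lambda_x$ and $|R|$ are all at most $x/4$ outside an event of probability $O(\omega^2)$. Suppose that these bounds hold, and that exactly one of the inequalities $t+\Lambda_t+R>x$ and $t+\Lambda_x>x$ is true. Then $x-t$ lies between $\Lambda_t+R$ and $\Lambda_x$. Hence $t\in[x/2,2x]$ and $|t-x|\le C(\eps+\vartheta)U$. By \eqref{lip},
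\[
|t+\Lambda_x-x|\le|\Lambda_t-\Lambda_x|+|R|\le C\vartheta U^2 .
\]
Integrating first in $t$ shows that this case has probability $O(\vartheta)$. Therefore
\begin{align}
P\{T_J^*(Z)+R>x\}-P(t>x)&=P(x-\Lambda_x<t\le x)+O(\vartheta)\notag\\
&=\int\Pi_0(x,\nu)\Lambda_x(\nu)\,d\nu+O(\vartheta).\label{red}
\end{align}
In the last step, the set $\{\Lambda_x>x/2\}$ contributes $O(\eps^2)$ to both sides. On its complement, replacing $\Pi_\eta(t,\nu)$ by $\Pi_0(x,\nu)$ costs $O(\eps^2+\eps\eta)$.

\emph{Evaluation of the integral.} Given $(Z_1,g)$, the variable $m$ has the law of $\eps(c_3^2Z_1^2+c_6^2g^2)^{1/2}|N|$ with $N\sim N(0,1)$. Put $\varsigma(\varphi)=(c_3^2\cos^2\varphi+c_6^2\sin^2\varphi)^{1/2}$. The integral in \eqref{red} equals
\begin{equation}\label{two}
\begin{split}
&\frac{e^{-x/2}}{4\pi}\int_0^\pi\mathbb E\,\Lambda\big(\sqrt x\sin\varphi,\ \eps\sqrt x\,\varsigma(\varphi)|N|\big)\,d\varphi\\
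&\qquad+\frac{e^{-x/2}}{2\pi\sqrt x}\int_{-\infty}^0e^{-g^2/2}\,\mathbb E\,\Lambda\big(g,\ \eps(c_3^2x+c_6^2g^2)^{1/2}|N|\big)\,dg .
\end{split}
\end{equation}
Write $\Lambda(g,m)=2m\sqrt{g^+}+\psi(g,m)$. Since $\mathbb E|N|=\sqrt{2/\pi}$, the first summand contributes
\begin{equation}\label{first}
\pi^{-1}\eps\,Ix^{3/4}e^{-x/2}.
\end{equation}

Substituting $r=\sqrt{g^+}+s$ in the definition of $\Psi$ gives
\[
\psi(g,m)=\begin{cases}\max_{s\ge0}\,(2ms-4gs^2-4\sqrt g\,s^3-s^4),&g>0,\\ \max_{s\ge0}\,(2ms-2|g|s^2-s^4),&g<0.\end{cases}
\]
Let $k_g=1/4$ for $g>0$ and $k_g=1/2$ for $g<0$. Dropping negative terms gives upper bounds for $\psi$, and the choice $s=k_gm/|g|$ gives a lower bound. We obtain
\[
0\le\psi\le2m^{4/3},\qquad\big|\psi-k_gm^2/|g|\big|\le C\big(m^3|g|^{-5/2}+m^4g^{-4}\big).
\]
Let $g_0=\eps^{2/3}$. By the first bound, the range $|g|\le g_0$ contributes $O(\eps^{4/3}g_0)=O(\eps^2)$ to the $\psi$-part of \eqref{two}. By the second, replacing $\psi$ by $k_gm^2/|g|$ on $|g|>g_0$ costs $O(\eps^3g_0^{-3/2}+\eps^4g_0^{-3})=O(\eps^2)$. The first integral in \eqref{two} approaches $g=0$ at both endpoints, where $\varsigma^2=c_3^2+O(\sin^2\varphi)$. So, up to $O(\eps^2)$, the $\psi$-part equals
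\begin{equation}\label{second}
\Big\{\frac{e^{-x/2}}{4\pi}\cdot\frac{2\eps^2c_3^2\sqrt x}{4}+\frac{e^{-x/2}}{2\pi\sqrt x}\cdot\frac{\eps^2c_3^2x}2\Big\}\log\frac1{g_0}
=\frac{c_3^2\sqrt x\,e^{-x/2}}{16\pi}\,\frac{\log n}{\sqrt n},
\end{equation}
because $\log(1/g_0)=\frac16\log n$. Combining \eqref{eta}, \eqref{red}, \eqref{first} and \eqref{second} proves the lemma.
\end{proof}

The last lemma lets $\alpha$ approach $1$, and it does not assume $\omega\to0$.

\begin{lemma}\label{lem7}
If $a_n\to\infty$, then $\sup_{K\ge1}EM_n^{(K)}\le S_1^2+\{(S_4-\lambda/4)^+\}^2+o_p(1)$.
\end{lemma}

\begin{proof}
We work on $\cE$. All bounds are uniform over $\alpha\in(0,1)$ and $|\xi|\le r_2$, for a small constant $r_2\le r_0$. Following \cite{nlf}, up to normalization, put
\[
t_1=\alpha\mu,\qquad t_2=(\beta u+\alpha v)/\sqrt2,\qquad t_4=\sqrt{3/8}\,(\beta u^2+\alpha v^2).
\]
The vector $t=(t_1,t_2,t_4)$ satisfies $|t|\le C|\xi|$. Taylor's formula with integral remainder gives $h=t_1e_1+t_2e_2+t_4e_4+R$, where
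\[
R=\beta u^3R_1(x;u)+\alpha v^3R_1(x;v)+\alpha\mu^2R_2(x;\mu,v)+\alpha\mu vR_3(x;\mu,v).
\]
The four coefficients are $O(|\xi||t|)$. Each $R_l$ is a weighted average of parameter derivatives of $\Gamma$, so it has mean zero under $\phi$. For small $r_2$, each $R_l$ and its first derivatives in all arguments are $O(e^{x^2/20})$.

Consider the functions $x\mapsto R_l(x/\sigma;\cdot)$ with $|\sigma-1|\le0.1$. They are Lipschitz in a bounded finite-dimensional parameter, with a square-integrable Lipschitz constant. Such a class is Donsker \cite[Example 19.7]{vdv}. Their means are $O(|\sigma-1|)$, and $\hat\sigma_0-1=O_p(n^{-1/2})$. Hence $\sum_iR(Y_i)=O_p(\sqrt n)|\xi||t|$.

We also have $|R|\le C|\xi||t|e^{x^2/20}$ and $|h|\le C|t|e^{x^2/20}$. By \eqref{GS}, the empirical Gram matrix of $e_1,e_2,e_4$ at the $Y_i$ tends to the identity, and
\[
\sum_ih(Y_i)^2\ge n|t|^2\{1-C|\xi|-o_p(1)\},\qquad\sum_i|h(Y_i)|^3\le Cn|\xi||t|^2 .
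\]
Use $\log(1+h)\le h-h^2/2+h^3/3$, and $q(u)\ge u^2/4$ for $|u|\le r_2$. This gives
\begin{equation}\label{allK}
\begin{split}
2L\le{}&2\sqrt n\,(t_1G_1+t_4G_4)-n|t|^2\{1-C|\xi|-o_p(1)\}\\
&+O_p(1)\sqrt n\,|\xi||t|-a_n(u^2+v^2)/2 .
\end{split}
\end{equation}

Take $r_2$ with $Cr_2\le1/2$, and let $\mathcal S=\{\theta:|\xi|\le r_2,\ L(\theta)+p(\alpha)\ge p(\alpha_1)\}$. By \eqref{allK}, the quantities $\sqrt n|t|$, $a_n(u^2+v^2)$ and $-p(\alpha)$ are $O_p(1)$ uniformly on $\mathcal S$. By C1, so is $1/\alpha$. Since $\mu=t_1/\alpha$ and $a_n\to\infty$, we get $\sup_{\mathcal S}|\xi|=o_p(1)$.

Parts (i) and (ii) of Lemma \ref{lem2} now show that, with probability tending to one, the update maps $\mathcal S$ into itself. By Lemma \ref{lem1}, the first iterates lie in $\mathcal S$ with probability tending to one. Then all iterates do. Finally, $0\le t_4\le u^2+v^2$, so \eqref{allK} gives, uniformly on $\mathcal S$,
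\[
2L\le2\sqrt n\,\{t_1G_1+t_4(G_4-\lambda/4)\}-n|t|^2+o_p(1)\le G_1^2+\{(G_4-\lambda/4)^+\}^2+o_p(1).
\]
The claim follows from $p\le0$ and \eqref{GS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemmas \ref{lem4} and \ref{lem5}, on $\cG$ and for $K\le\tau n$,
\[
M_n^{(K)}(\alpha_j)=T_j^*(S)+2p\big(A_j((K-1)/n)\big)+O(\vartheta W^3).
\]
For $j<J$, the gap $p(A_J(t))-p(A_j(t))$ is bounded away from zero on $[0,\tau]$. By \eqref{TT}, the maximum is therefore attained at $j=J$ if $c_*$ is small. Thus
\begin{equation}\label{sto}
\big|EM_n^{(K)}-\Delta_{n,K}-T_J^*(S)\big|\le C\vartheta W^3\qquad\text{on }\cG .
\end{equation}
Up to $O(\omega^2)$, the probability in \eqref{main} lies between the two probabilities $P\{T_J^*(S)\pm C\vartheta W^3>x\}$. Both events are determined by $S$. By Lemma \ref{lem6}, it remains to show that the laws of $S$ and $Z$ are within $O(n^{-1/2})$ in total variation.

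We use the following result \cite[Theorem 2.6 with $r=2$]{bc}. Suppose that i.i.d.\ random vectors have mean zero, identity covariance, finite third moments and a nonzero absolutely continuous component. Then the normalized sum of $N$ of them is within $O(N^{-1/2})$ of the standard normal law in total variation.

The Jacobian of the map $(x_1,\dots,x_{10})\mapsto\big(\sum_ie_k(x_i)\big)_{1\le k\le10}$ is a nonzero multiple of the Vandermonde determinant. So the sum over a block of ten observations has a density, and the result applies to blocks. Put $n'=10\lfloor n/10\rfloor$. The law of $S$ is then within $O(n^{-1/2})$ of that of $\sqrt{n'/n}\,Z+n^{-1/2}B$. Here $B$ is the sum of the at most nine remaining terms, and it is independent of $Z$. Conditioning on $B$ shows that this law is within $O(n^{-1/2})$ of that of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The first claim follows from \eqref{sto} and \eqref{TT}. For the second, note that $EM_n^{(K)}$ and $\Delta_{n,K}$ are nondecreasing in $K$, and that $\Delta_{n,K}\le0$. The first claim and Lemma \ref{lem7} give, uniformly in $K\ge\tau n$,
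\[
T_n+2p(A_J(\tau))+o_p(1)\le EM_n^{(K)}\le T_n+o_p(1).
\]
For these $K$ we also have $\Delta_{n,K}\ge2p(A_J(\tau))+o(1)$. So the supremum in the theorem is at most $2|p(A_J(\tau))|+o_p(1)$ for every $\tau$. Let $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Sufficiency follows from Theorem \ref{thm2}. Conversely, assume \eqref{old}.

Suppose that $\lambda\ge4c>0$ along a subsequence. By Lemma \ref{lem7}, the limit in \eqref{old} is stochastically no larger than $Z_1^2+\{(Z_4-c)^+\}^2$. In polar coordinates, the probability that this variable exceeds $x$ is at most
\[
P(Z_1^2>x)+\frac{e^{-x/2}}{2\pi}\int_0^\pi e^{-c\sqrt x\sin\varphi}\,d\varphi=o(e^{-x/2})\qquad(x\to\infty).
\]
The corresponding probability for the limit in \eqref{old} is at least $\frac12e^{p(\alpha_J)}e^{-x/2}$. This is a contradiction, so $a_n=o(n^{1/2})$.

Now suppose that $K_n\ge tn$ along a subsequence, for some $t>0$. By monotonicity and Theorem \ref{thm2},
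\[
EM_n^{(K_n)}\ge T_n+2p(A_J(t))+o_p(1).
\]
Since $p(A_J(t))>p(\alpha_J)$, this contradicts \eqref{old}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $K=O(n^{3/4})$, Theorem \ref{thm1} gives
\[
\gamma_n-\gamma=\frac{b\sqrt{x_\gamma}\,e^{-x_\gamma/2}}{\pi}\cdot\frac{a_n^*-a_n}{\sqrt n}+O\Big(\frac1{\sqrt n}+\frac{a_n^2}n\Big).
\]
This proves (i) and the ``if'' parts of (ii) and (iii). Since $a_n^2/n=o(a_n/\sqrt n)$, the relation $\gamma_n-\gamma=o(n^{-1/4})$ forces $a_n=O(n^{1/4})$. The remainder is then $O(n^{-1/2})$, and both ``only if'' parts follow. When $K=O(n^{1/2})$, the two critical values differ by $O(n^{-1/2})$. This changes the explicit terms of \eqref{main} by $O(n^{-1/2})$, so the same argument applies.
\end{proof}

\end{document}
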